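\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\De}{D_{\mathrm{eff}}}
\newcommand{\HTV}{\mathcal H_{\mathrm{TV}}}
\newcommand{\bD}{\bar\Delta}
\allowdisplaybreaks

\title{Federated Learning with Selective State Space Models:\\
Sharp Dimension-Free Convergence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piaseczny, Shisher, Wang and Brinton recently bounded the gradient of a selective state space model (SSM) in terms of its weights and deduced a convergence rate for FedAvg. Their bounds grow with the model dimensions, diverge as the smallest time scale tends to zero, and assume that training never leaves a stable region. We bound the parameter derivatives of every order, at every depth $Q$, with no dependence on the sequence length, the dimensions, or a time-scale floor. For FedAvg, the memory exponents of the noise and drift terms fall from $8Q$ and $12Q$ to $4(Q+1)$ and $6(Q+1)$. For cross-entropy and other losses with a bounded third derivative, the heterogeneity factor is also replaced by its square. Explicit SSMs show that the resulting rate is tight at every depth. For a single layer, we further remove the assumption on the trajectory with a penalty that acts only near the boundary of the stable region, and we replace sequence-level heterogeneity by $n$-gram heterogeneity.
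\end{abstract}

\section{Introduction}

Selective SSMs such as Mamba \citep{gu} process a sequence with a linear recurrence whose time scale is computed from the current token. A weight therefore influences an output through every earlier position. The size of this accumulated influence determines which step sizes are safe and, in federated learning \citep{mcmahan}, how far the clients drift apart between communication rounds.

Piaseczny et al.\ \citep{source} quantified it. Suppose that all decay rates are at least $\gamma$ and all time scales are at least $\delta>0$, and put $\rho=e^{-\gamma\delta}$. Their Theorem~4.4 bounds the gradient of a layer with $N$ states and $D$ channels by a quantity of order $ND^2(1-\rho)^{-2}$. Their Corollary~4.8 turns this into a FedAvg rate, and their Appendix~C treats $Q$ layers.

\textbf{Research Gap.} No lower bounds accompany these results, and the experiments in \citep{source} find the upper bounds loose by many orders of magnitude. The hypotheses are also demanding. A certified floor $\delta$ can be as small as $10^{-21}$ in a trained model \citep{humphries}. The iterates are assumed, rather than shown, to remain stable. Heterogeneity is measured by a total variation quantity $\HTV$ on whole sequences, which saturates on long sequences, and a token-level substitute is left open. This leads to the question we address:

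\begin{quote}
\textbf{\textit{Which features of a selective SSM actually limit federated training, and at exactly what rate?}}
\end{quote}

\textbf{Contributions.} Table~\ref{tab} compares our bounds with those of \citep{source}.
\begin{itemize}
\item \textbf{Dimension-free bounds of all orders.} Theorem~\ref{thm:grad} bounds every parameter derivative of a $Q$-layer model independently of $N$, $D$, $\delta$ and $\|A\|_2$. Each additional layer costs one power of $1/\gamma$ instead of two.
\item \textbf{A faster FedAvg rate.} Theorem~\ref{thm:fed} improves the rate for the same algorithm under weaker hypotheses. If the loss has a bounded third derivative, it also replaces $\HTV$ by $\HTV^2$. For one layer, Corollary~\ref{cor:guard} removes the trajectory assumption and Corollary~\ref{cor:ngram} gives a token-level heterogeneity bound.
\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} shows that the gradient bound, the smoothness bound and the three leading terms of the rate are attained up to constants.
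\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Quantity & Piaseczny et al.\ \citep{source} & This work\\
\midrule
Dimensions in the gradient bound ($Q=1$) & $ND^2$ & $1$\\
Memory in the gradient bound & $(1-\rho)^{-2Q}$ & $\gamma^{-(Q+1)}$\\
Memory in the noise term & $(1-\rho)^{-8Q}$ & $\gamma^{-4(Q+1)}$\\
Memory in the drift term & $(1-\rho)^{-12Q}$ & $\gamma^{-6(Q+1)}$\\
Data in the drift term & $E^2\HTV+E/\Xi$ & $E^2\HTV^2+1/\Xi^2$\\
\bottomrule
\end{tabular}
\caption{Orders of growth for fixed weight and input envelopes and $\gamma\le1$, with $E$ local steps and batch size $\Xi$. Since $1-\rho\le\gamma\delta$, the middle column diverges as $\delta\to0$, while the right column does not. The last entry uses a third derivative of the loss.}
\label{tab}
\end{table}

\section{Related Work}

\textbf{State Space Models (SSMs).} The growth of parameter sensitivity with memory is known for linear recurrences, and reparameterizing the decay rates is a known remedy \citep{li,stablessm,zucchet}. In a selective cell the input weight vanishes together with the forgetting weight, so a telescoping sum bounds the state \citep{gu,horbatko}. The work closest to our sensitivity analysis is that of Humphries and Midgley \citep{humphries}. They measure changes of the time scale multiplicatively and obtain a floor-free perturbation bound for a scalar cell. Xie and Alanwar \citep{xie} use the same cancellation to certify stacks against input perturbations at every length. We take the telescoping sum and the multiplicative viewpoint from this literature. We add a dimension-free summation over the channels and an extension to complex perturbations, which gives all parameter derivatives through Cauchy's estimates.

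\textbf{Distributed Learning with SSMs.} To our knowledge, \citep{source} gives the best previous federated rate for selective SSMs. It inserts SSM constants into a general bound of Wang et al.\ \citep{wang}. For general objectives, local SGD is known to benefit from third-order smoothness \citep{glasgow} and from similar client Hessians, in both convex \citep{patelthesis,patel26} and nonconvex \citep{luo} problems. Our optimization argument follows those works, including the averaged iterate of \citep{stich} and the fourth-moment drift estimate used in \citep{patelthesis}. There the higher-order constants are assumed. Here they are derived from the recurrence, and they collapse into a single term that we prove sharp. Our lower bounds embed scalar quadratic instances, of a kind familiar from \citep{scaffold,glasgow}, into an SSM. The embedding uses the linearization idea behind lazy training \citep{chizat}.

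\section{System Model}

\textbf{State Space Model.} We use the model of \citep{source}. A layer has weights $W_\Delta\in\mathbb R^{D\times D}$, $W_B,W_C\in\mathbb R^{N\times D}$ and $A\in\mathbb R^N$. Write $\spl(z)=\log(1+e^z)$. From inputs $x_t\in\mathbb R^D$ and $h_0=0\in\mathbb R^{N\times D}$, the layer computes
\begin{equation}\label{eq:model}
\Delta_t=\spl(W_\Delta x_t),\qquad
h_{t,n,d}=e^{A_n\Delta_{t,d}}h_{t-1,n,d}+\Delta_{t,d}(W_Bx_t)_n\,x_{t,d},\qquad
y_t=h_t^\top W_Cx_t .
\end{equation}
In a model of depth $Q$, the output of each layer is the input of the next. Then $W$ denotes all the weights, $\|W\|_F$ their Euclidean norm, and $y_t(W;x)$ the last layer's output. A sample $\xi=(x,y^*)$ of length $S$ has loss $\mathcal L^S(W;\xi)=\frac1S\sum_t\ell_t(y_t(W;x),y_t^*)$. Unmarked norms are Euclidean for vectors and operator norms for linear and multilinear maps.

\textbf{Distributed Optimization Environment.} Client $k\le K$ has a weight $p_k\ge0$, with $\sum_kp_k=1$, and a distribution $\mathcal P_k$ on a fixed set of admissible samples. Its objective $\mathcal L_k=\E_{\mathcal P_k}\mathcal L^S$ is finite, and $f=\sum_kp_k\mathcal L_k$ is bounded below by $f^*$. From a deterministic $W^0$, FedAvg runs $T$ rounds of
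\[
W_k^{r,0}=W^r,\qquad W_k^{r,e+1}=W_k^{r,e}-\eta g_k^{r,e}\quad(0\le e<E),\qquad W^{r+1}=\sum_kp_kW_k^{r,E}.
\]
Here $g_k^{r,e}$ averages the gradients at $W_k^{r,e}$ of $\Xi$ fresh samples from $\mathcal P_k$. All samples are independent, and their gradients are unbiased for $\nabla\mathcal L_k$. We write
\[
F_0=f(W^0)-f^*,\qquad P_2=\sum_kp_k^2,\qquad \bar{\mathcal P}=\sum_kp_k\mathcal P_k,\qquad \HTV=\sum_kp_k\TV(\mathcal P_k,\bar{\mathcal P})^2\le1 .
\]

\section{Theoretical Analysis}

We first bound the derivatives of the model and then apply the bounds to FedAvg. The proofs are in Appendices~\ref{app:grad}--\ref{app:cor}.

\subsection{Gradient and Smoothness Bounds for Selective SSMs}

\begin{definition}[Stable set]\label{def:S}
Fix $\gamma,M_\Delta,M_B,M_C,L_x>0$, put $m=M_\Delta L_x$, and fix $0\le\delta\le\bD\le1+m$ with $\bD>0$. Let $\mathcal S$ be the set of $W$ such that, in every layer and at every position of every admissible sample,
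\[
A_n\le-\gamma,\qquad \|W_X\|\le M_X\quad(X\in\{\Delta,B,C\}),\qquad \|x_t\|\le L_x,\qquad \delta\le\Delta_{t,d}\le\bD .
\]
\end{definition}

The last condition holds automatically for $\delta=0$ and $\bD=1+m$. It only records sharper information when that is available.

\begin{assumption}[Loss regularity]\label{as:loss}
The token losses are $C^2$ in the prediction. There is a set $\mathcal K\subseteq\mathcal S$ such that $\|\nabla\ell_t\|\le L_\ell$ and $\|\nabla^2\ell_t\|\le H_\ell$ at $y_t(W;x)$, for all $W\in\mathcal K$ and admissible samples, with $L_\ell,H_\ell>0$. If the losses are $C^3$, then $T_\ell$ denotes a bound on $\|\nabla^3\ell_t\|$ at these points. Otherwise $T_\ell=\infty$.
\end{assumption}

Softmax cross-entropy satisfies this everywhere with $(L_\ell,H_\ell,T_\ell)=(\sqrt2,1/2,1/\sqrt2)$. Indeed, its second and third derivatives in a unit direction are central moments of a random variable whose range has length at most $\sqrt2$.

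Our bounds use a memory horizon $\tau$ and an effective number of channels $\De$:
\begin{equation}\label{eq:Deff}
\tau=\frac2\gamma+\bD,\qquad
\De=\min\Big\{D,\ \frac{\bD}{\delta},\ \inf_{\theta>0}\Big(2+\frac{3\bD}{\spl(-\theta)}+\frac{2m^2}{\theta^2}\Big)\Big\}.
\end{equation}
The choice $\theta=\frac12\log(2+m)$ gives $\De=\mathcal O\big((2+m)^2/\log^2(2+m)\big)$, whatever $D$ and $\delta$ are.

\begin{theorem}[SSM derivative bounds]\label{thm:grad}
Define
\[
Y=2\sqrt{\De}\,\tau M_BM_CL_x^3,\qquad
\lambda=\max\Big\{1,\frac{32(1+m)Y}{L_x}\Big\},\qquad
R=\frac{\min\{\gamma,M_B,M_C,1/L_x\}}{16\,\lambda^{Q-1}} .
\]
For every $W\in\mathcal S$, every admissible sample, every position $t$ and every integer $p\ge0$,
\begin{equation}\label{eq:allorders}
\|\nabla_W^p\,y_t(W;x)\|\le p!\,Y/R^{p}.
\end{equation}
Under Assumption~\ref{as:loss}, the first three derivatives of $\mathcal L^S(\cdot\,;\xi)$ are bounded on $\mathcal K$ by, respectively,
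\begin{equation}\label{eq:GL}
G=\frac{L_\ell Y}{R},\qquad L=\frac{H_\ell Y^2+2L_\ell Y}{R^2},\qquad L_3=\frac{T_\ell Y^3+6H_\ell Y^2+6L_\ell Y}{R^3}.
\end{equation}
\end{theorem}

\textit{Discussion.} For one layer with $L_x=1$ and $\gamma\le1\le M_B,M_C$, the gradient bound is $32L_\ell\sqrt{\De}\,M_BM_C\,\tau/\gamma$. The difficulty is to remove $\delta$ and $D$ together. Without a floor, different channels can store different tokens, and a cell-by-cell estimate loses a factor $\sqrt D$. However, a channel can hold a token unusually long only if its pre-activation is negative on average. Since $\|W_\Delta x_t\|\le m$, few channels can do so at once. Lemma~\ref{lem:weights} makes this precise. We then show that the output stays bounded by $Y$ on a complex ball of radius $R$ around $W$, which gives all orders at once.

\subsection{Convergence Analysis}

\begin{assumption}[Containment]\label{as:contain}
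Almost surely, for each round $r<T$, the convex hull of the iterates $\{W_k^{r,e}:k\le K,\ 0\le e\le E\}$ lies in $\mathcal K$.
\end{assumption}

This follows from the hypothesis of \citep{source}, which places the iterates of each round in a ball on which all the envelope conditions hold.

\begin{theorem}[FedAvg SSM convergence]\label{thm:fed}
Suppose Assumptions~\ref{as:loss} and~\ref{as:contain} hold and $\eta EL\le1/2$. Put
\[
Z=(E-1)\HTV+\frac1\Xi,\qquad \beta=\max\Big\{\frac32,\frac{L_\ell T_\ell}{H_\ell^2}\Big\}.
\]
Then
\begin{equation}\label{eq:fed}
\frac1T\sum_{r=0}^{T-1}\E\|\nabla f(W^r)\|_F^2\le\frac{7F_0}{\eta ET}+\frac{7\eta LG^2P_2}{\Xi}
+160\,\eta^2L^2G^2Z\,\min\big\{E-1,\ (8+4\beta^2)Z\big\}.
\end{equation}
In particular, if $\gamma\le1$ and $T_\ell<\infty$, the right side is
\begin{equation}\label{eq:rate}
\mathcal O\Big(\frac{F_0}{\eta ET}+\frac{\eta P_2}{\Xi\,\gamma^{4(Q+1)}}+\frac{\eta^2}{\gamma^{6(Q+1)}}\Big((E-1)\HTV+\frac1\Xi\Big)^2\Big),
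\end{equation}
with a constant that depends only on $Q,M_\Delta,M_B,M_C,L_x,L_\ell,H_\ell,T_\ell$.
\end{theorem}

\textit{Proof sketch and discussion.} The first entry of the minimum needs no third derivative. It has the form of the bound in \citep{source}, with our smaller $G$ and $L$. The second entry uses the fact that the clients' displacements from their mean sum to zero. To first order, the displacements bias the mean gradient only if the client Hessians differ. Total variation controls both the displacements and the Hessian differences, so it enters twice. The Taylor remainder is of the same size because $L_3G\le\beta L^2$, and $\beta\le4$ for cross-entropy.

With large batches and a tuned step size, $\mathcal O(LF_0\epsilon^{-2}+LGF_0\HTV\,\epsilon^{-3})$ rounds make \eqref{eq:fed} at most $\epsilon^2$. The first entry alone would give $\sqrt{\HTV}$ in place of $\HTV$.

The next corollary concerns the parameterization used in Mamba.

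\begin{corollary}[Logarithmic decay rates]\label{cor:log}
Suppose $A_n=-e^{a_n}$, and that derivatives and FedAvg updates are taken in $(W_\Delta,W_B,W_C,a)$. Then Theorems~\ref{thm:grad} and~\ref{thm:fed} hold in these coordinates, with $\gamma$ replaced by $1/2$ in the numerator of $R$. The exponents in \eqref{eq:rate} become $4Q$ and $6Q$.
\end{corollary}

For one layer, containment can be enforced at the cost of absolute constants. Let $\sigma_i$ denote singular values, and define the penalty
\[
\Omega(W)=\sum_n\psi(A_n+\gamma+R)+\sum_{X\in\{\Delta,B,C\}}\sum_i\psi\big(\sigma_i(W_X)-M_X+R\big),\qquad \psi(s)=\frac{G\max\{s,0\}^4}{4R^3}.
\]
It vanishes on the inner region $\mathcal S^\circ=\{W: A_n\le-\gamma-R,\ \|W_X\|\le M_X-R\}$.

\begin{corollary}[Convergence without containment]\label{cor:guard}
Let $Q=1$, $m\ge1$, $\delta=0$ and $\bD=1+m$. Suppose the admissible inputs have norm at most $L_x$ and Assumption~\ref{as:loss} holds with $\mathcal K=\mathcal S$. Start at any $W^0\in\mathcal S^\circ$, add $\nabla\Omega$ to each local gradient, and let $\eta EL\le1/8$. Then every iterate lies in $\mathcal S$, and \eqref{eq:fed} holds for $f+\Omega$ with $4L$ in place of $L$.
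\end{corollary}

This method coincides with FedAvg as long as the iterates stay in $\mathcal S^\circ$. Since $\Omega$ is convex and nonnegative, $\|\nabla(f+\Omega)(W)\|_F\le\epsilon$ implies $\langle\nabla f(W),V-W\rangle\ge-\epsilon\|V-W\|_F$ for all $V\in\mathcal S^\circ$. The conclusion is thus a constrained stationarity guarantee for $f$ itself.

Finally, draw $\xi\sim\mathcal P_k$ and a uniform position $t$. Let $\mathcal P_k^{[n]}$ be the law of the window $(x_{\max\{1,t-n+1\}},\dots,x_t,y_t^*)$, and let $\bar{\mathcal P}^{[n]}=\sum_kp_k\mathcal P_k^{[n]}$.

\begin{corollary}[Token-level heterogeneity]\label{cor:ngram}
Let $Q=1$ and $\delta>0$. Suppose $\ell_t$ does not depend on $t$ and its three derivative bounds are finite and global. Then, for every $n\ge1$, Theorem~\ref{thm:fed} holds with $\HTV$ replaced by
\[
\mathcal H_n=\sum_kp_k\Big(\TV\big(\mathcal P_k^{[n]},\bar{\mathcal P}^{[n]}\big)+\varepsilon_n\Big)^2,\qquad
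\varepsilon_n=\rho^{n/2}R\max\Big\{\frac LG,\frac{L_3}L\Big\}=\mathcal O\big((1+Y)\rho^{n/2}\big).
\]
\end{corollary}

For example, consider next-token prediction where each client draws i.i.d.\ tokens, from distinct laws that are pairwise within $\epsilon$ in total variation. As $S\to\infty$, $\HTV$ tends to $\sum_kp_k(1-p_k)^2$, however small $\epsilon$ is. In contrast, $\mathcal H_n\le((n+1)\epsilon+\varepsilon_n)^2$ at every length.

\section{Tightness of Derived Bounds}

We test the bounds on two families of envelopes, both with $L_x=2$, $\bD=1$ and $\gamma\le1/2$.
\begin{itemize}
\item \textbf{Deep:} $Q\ge1$, $D=Q$, $N=Q+1$, $M_B=M_C=4Q$, $M_\Delta=1$, $\delta=1/2$.
\item \textbf{Wide:} $Q=N=1$, $D=n+1\ge3$, $M_B=M_C=2$, $M_\Delta=4\sqrt n\log n$, $\delta=1/(4n)$.
\end{itemize}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
In both families there are constants $c,L_\ell>0$, depending only on $Q$, such that the following hold for a weighted squared loss with $H_\ell=1$ and $T_\ell=0$.
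\begin{enumerate}
\item[(a)] For all sufficiently small $\gamma$, there is a point of $\mathcal K$ at which one sample has gradient norm at least $cG$ and another has Hessian norm at least $cL$.
\item[(b)] Fix $E$, $\Xi$, an even $K$ with $p_k=1/K$, $\mathcal H\in(0,1/4]$, $\vartheta\in(0,1/2]$ and $T\ge1/(c\vartheta)$. Let $\gamma$ be sufficiently small and $\eta=\vartheta/(EL)$. For each of the quantities
\[
\frac{F_0}{\eta ET},\qquad \frac{\eta LG^2P_2}{\Xi},\qquad \eta^2L^2G^2(E-1)^2\mathcal H^2,
\]
there is an instance on which the left side of \eqref{eq:fed} is at least $c$ times that quantity. The instance satisfies the hypotheses of Theorem~\ref{thm:fed}, with $0<F_0\le1/2$ and $\HTV\le\mathcal H$.
\end{enumerate}
\end{theorem}

\textit{Discussion.} The proof is in Appendix~\ref{app:lower}. As $T$ may be arbitrarily large, the last two lower bounds are not explained by the initialization term. The only term of \eqref{eq:fed} left unmatched is $\eta^2L^2G^2/\Xi^2$, and the noise term dominates it whenever $K\le2E\Xi$.

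In the deep family $1-\rho\asymp\gamma$, and the instances also satisfy the hypotheses of \citep{source}. The exact memory exponents in that setting are therefore $4(Q+1)$ and $6(Q+1)$. In particular, the single-layer exponents $8$ and $12$ of \citep{source} cannot be lowered when $\rho\to1$ through $\gamma\to0$, although they disappear when $\rho\to1$ through $\delta\to0$. In the wide family, $D$, $\bD/\delta$ and $m^2/\log^2m$ all have order $n$. Hence none of the three entries of $\De$ can be replaced by one of smaller order.

\textit{Limitations and outlook.} The lower bounds use a squared loss, and we do not prove them for cross-entropy. We do not claim sharpness in $M_B$ and $M_C$, or in width and depth jointly. For $Q\ge2$ we assume containment and bounded layer inputs, as \citep{source} does. We report no experiments.

\section{Conclusion}

For fixed weight and input envelopes, the worst-case cost of training a selective SSM with FedAvg is governed by the slowest decay rate and the depth. It is bounded independently of the dimensions, the sequence length and the smallest time scale. We determined the exact memory exponents at every depth and the exact power of the heterogeneity.

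\appendix

\section{Selective SSM Derivative Bound Proof}\label{app:grad}

\subsection{Memory Weights Lemma and Proof}

Fix one layer, real weights and inputs that satisfy Definition~\ref{def:S}, and a position $t$. Put
\[
a=\gamma/2,\qquad s_{j,d}=\sum_{i=j+1}^t\Delta_{i,d}\quad(0\le j\le t),\qquad w_{j,d}=\Delta_{j,d}\,e^{-as_{j,d}}\quad(1\le j\le t).
\]

\begin{lemma}[Memory weights]\label{lem:weights}
We have $\sum_jw_{j,d}\le\tau$ for each $d$, and $\sum_j\max_dw_{j,d}\le\De\,\tau$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:weights}:} The inequality $1-e^{-u}\ge u/(1+u)$ gives $\Delta\le\tau(1-e^{-a\Delta})$ for $0\le\Delta\le\bD$. Hence $w_{j,d}\le\tau(e^{-as_{j,d}}-e^{-as_{j-1,d}})$. Since $s_{j,d}$ decreases in $j$, telescoping yields
\begin{equation}\label{eq:tail}
\sum_{j:\,as_{j,d}\ge l}w_{j,d}\le\tau e^{-l}\qquad(l\ge0).
\end{equation}
The case $l=0$ is the first claim, and it implies $\sum_j\max_dw_{j,d}\le D\tau$. If $\delta>0$, then also
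\[
\sum_j\max_dw_{j,d}\le\frac{\bD}{1-e^{-a\delta}}\le\frac{\bD}{\delta}\,\tau .
\]

For the third entry of \eqref{eq:Deff}, fix $\theta>0$ and put $\delta_\theta=\spl(-\theta)$. For each $j$, choose a channel $d_j$ that maximizes $w_{j,d}$, and call $\lfloor as_{j,d_j}\rfloor$ the level of $j$. Fix a level $l$ and put $i_l=\lceil(l+1)/(a\delta_\theta)\rceil$.

At most $i_l$ indices $j$ have $t-j<i_l$. Those of level $l$ contribute at most $i_l\bD e^{-l}$ in total.

Now let $j$ have level $l$ and $t-j\ge i_l$. Let $\bar z$ be the mean of $W_\Delta x_i$ over the last $i_l$ positions $i\le t$. This vector does not depend on $j$, and $\|\bar z\|\le m$. By convexity of $\spl$,
\[
i_l\,\spl(\bar z_{d_j})\le s_{j,d_j}<\frac{l+1}{a}\le i_l\,\delta_\theta ,
\]
so $\bar z_{d_j}<-\theta$. At most $m^2/\theta^2$ channels have this property. By \eqref{eq:tail}, each of them contributes at most $\tau e^{-l}$ at level $l$.

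Summing over $l\ge0$, and using $\sum_le^{-l}\le2$ and $\sum_l(l+1)e^{-l}\le3$, we obtain
\[
\sum_j\max_dw_{j,d}\le2\bD+\frac{3\bD}{a\delta_\theta}+\frac{2m^2\tau}{\theta^2}\le\tau\Big(2+\frac{3\bD}{\delta_\theta}+\frac{2m^2}{\theta^2}\Big).
\]
Taking the infimum over $\theta$ completes the proof. \qed

\subsection{Complex Extension Lemma and Proof}

The principal logarithm extends $\spl$ holomorphically to the strip $|\operatorname{Im}z|<\pi$. We use \eqref{eq:model} for complex weights and inputs, without conjugation. For complex perturbations $U=(U_\Delta,U_B,U_C,U_A)$ of the layer's weights and $u=(u_t)$ of its inputs, define
\[
\|(U,u)\|_*=\max\Big\{L_x\|U_\Delta\|,\ \frac{\|U_B\|}{M_B},\ \frac{\|U_C\|}{M_C},\ \max_n\frac{|U_{A,n}|}{|A_n|},\ \frac{1+m}{L_x}\max_t\|u_t\|\Big\}.
\]
Primes denote perturbed quantities.

\begin{lemma}[Complex extension of a layer]\label{lem:complex}
The output $y'_t$ is holomorphic on a neighborhood of the set $\|(U,u)\|_*\le1/16$. On this set,
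\[
|\Delta'_{t,d}-\Delta_{t,d}|\le\tfrac14\Delta_{t,d},\qquad \|y'_t\|\le Y,\qquad \|y'_t-y_t\|\le32Y\|(U,u)\|_* .
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:complex}:} The pre-activation changes by $U_\Delta x_t+W_\Delta u_t+U_\Delta u_t$. This has norm at most $\frac1{16}+\frac1{16}+\frac1{256}<\frac16$, which gives holomorphy.

For real $z$, put $\sigma=\spl'(z)\in(0,1)$. Then $\sigma\le-\log(1-\sigma)=\spl(z)$. For complex $|\zeta|\le1/6$,
\[
|\spl'(z+\zeta)|=\frac{\sigma}{|1+(1-\sigma)(e^{-\zeta}-1)|}\le\frac{\sigma}{2-e^{1/6}}\le\frac54\spl(z).
\]
Integrating along a segment proves the first inequality. It follows that
\[
|A'_n\Delta'_{i,d}-A_n\Delta_{i,d}|\le\big(\tfrac{17}{16}\cdot\tfrac54-1\big)|A_n|\Delta_{i,d}\le\tfrac12|A_n|\Delta_{i,d},
\]
and so $\operatorname{Re}(A'_n\Delta'_{i,d})\le-a\Delta_{i,d}$. Write $B'_j=W'_Bx'_j$. Unrolling the recurrence gives
\begin{equation}\label{eq:unroll}
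h'_{t,n,d}=\sum_{j\le t}\exp\Big(A'_n\sum_{i=j+1}^t\Delta'_{i,d}\Big)\Delta'_{j,d}B'_{j,n}x'_{j,d},
\qquad |h'_{t,n,d}|\le\frac54\sum_jw_{j,d}|B'_{j,n}||x'_{j,d}| .
\end{equation}
Apply Cauchy--Schwarz in $j$, sum over $n$ and $d$, and use both parts of Lemma~\ref{lem:weights}:
\[
\|h'_t\|_F^2\le\frac{25}{16}\,\tau\sum_j\max_dw_{j,d}\,\|B'_j\|^2\|x'_j\|^2\le\frac{25}{16}\Big(\frac{17}{16}\Big)^6\De\,\tau^2M_B^2L_x^4 .
\]
Since $\|W'_Cx'_t\|\le(\frac{17}{16})^2M_CL_x$ and $\frac54(\frac{17}{16})^5<2$, we get $\|y'_t\|\le Y$.

Finally, consider the change of the output under the perturbation $\zeta(U,u)$. It is holomorphic for $|\zeta|\le1/(16\|(U,u)\|_*)$, is bounded there by $2Y$, and vanishes at $\zeta=0$. The Schwarz lemma at $\zeta=1$ gives the last inequality. \qed

\subsection{Theorem~\ref{thm:grad}: SSM Derivative Bounds Proof}

\textbf{Proof of Theorem~\ref{thm:grad}:} Let $U$ be a complex perturbation of all the weights with $\|U\|_F\le R$. In each layer $\|(U^{(q)},0)\|_*\le\epsilon$, where $\epsilon=\lambda^{1-Q}/16$. Let $u^{(q)}$ be the resulting change in the input of layer $q$, so that $u^{(1)}=0$. We claim that
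\begin{equation}\label{eq:depth}
\|(U^{(q)},u^{(q)})\|_*\le\lambda^{q-1}\epsilon\le\tfrac1{16}\qquad(1\le q\le Q).
\end{equation}
This is clear for $q=1$. If it holds for some $q<Q$, Lemma~\ref{lem:complex} gives
\[
\frac{1+m}{L_x}\max_t\|u_t^{(q+1)}\|\le\frac{32(1+m)Y}{L_x}\,\lambda^{q-1}\epsilon\le\lambda^q\epsilon ,
\]
which proves it for $q+1$.

Thus $U\mapsto y_t(W+U;x)$ is holomorphic near the complex ball $\|U\|_F\le R$ and is bounded by $Y$ on that ball. Cauchy's estimate bounds its $p$-th derivative along any real unit direction by $p!\,Y/R^p$. By Banach's theorem \citep{banach}, a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. Applying this to $\langle v,y_t\rangle$ for unit vectors $v$ proves \eqref{eq:allorders}.

Along a line in parameter space, the first three derivatives of a token loss are
\begin{equation}\label{eq:chain}
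\nabla\ell[\dot y],\qquad \nabla^2\ell[\dot y,\dot y]+\nabla\ell[\ddot y],\qquad \nabla^3\ell[\dot y,\dot y,\dot y]+3\nabla^2\ell[\dot y,\ddot y]+\nabla\ell[\dddot y].
\end{equation}
Inserting \eqref{eq:allorders}, averaging over $t$ and using Banach's theorem again gives \eqref{eq:GL}. \qed

\section{Convergence of FedAvg}\label{app:fed}

On $\mathcal K$, we write $\nabla^p\mathcal L_k$ for $\E_{\mathcal P_k}\nabla^p\mathcal L^S$. The bounds \eqref{eq:GL} are uniform in the sample, so Taylor's formula holds for $\mathcal L_k$ along segments in $\mathcal K$, by Fubini's theorem.

If a function has norm at most $M$, its expectations under two laws differ by at most $2M$ times their total variation distance. Hence, on $\mathcal K$,
\begin{equation}\label{eq:sim}
\|\nabla\mathcal L_k-\nabla f\|\le2G\omega_k,\qquad \|\nabla^2\mathcal L_k-\nabla^2f\|\le2L\omega_k ,
\end{equation}
with $\omega_k=\TV(\mathcal P_k,\bar{\mathcal P})$. Heterogeneity enters the proof only through \eqref{eq:sim}. We therefore write $\mathcal H=\sum_kp_k\omega_k^2$ and $Z=(E-1)\mathcal H+1/\Xi$.

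Fix a round and omit its index. Define
\[
\bar W^e=\sum_kp_kW_k^e,\qquad v_k^e=W_k^e-\bar W^e,\qquad \|v^e\|_{\mathrm{av}}^2=\sum_kp_k\|v_k^e\|^2,
\]
\[
n_k^e=g_k^e-\nabla\mathcal L_k(W_k^e),\qquad b^e=\sum_kp_k\nabla\mathcal L_k(W_k^e)-\nabla f(\bar W^e).
\]
Every segment used below lies in $\mathcal K$, by Assumption~\ref{as:contain}.

\subsection{Client Drift Lemma and Proof}

\begin{lemma}[Client drift]\label{lem:drift}
For $e<E$, we have $(\E\|v^e\|_{\mathrm{av}}^4)^{1/2}\le\nu$, where $\nu=32\eta^2G^2(E-1)Z$. Moreover,
\[
\E\|b^e\|^2\le B,\qquad B=32\eta^2L^2G^2Z\min\{E-1,(8+4\beta^2)Z\}.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:drift}:} A centered single-sample gradient $d$ has conditional mean zero, conditional second moment at most $G^2$, and norm at most $2G$. Let $M$ be a vector determined by the past. Expanding $\|M+d\|^4$ and using $4\|M\|\|d\|^3\le2\|M\|^2\|d\|^2+2\|d\|^4$, we obtain the conditional bound
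\[
\E\|M+d\|^4\le\|M\|^4+8\|M\|^2\,\E\|d\|^2+3\,\E\|d\|^4\le\|M\|^4+8G^2\|M\|^2+12G^4 .
\]
A sum of $i$ such increments has second moment at most $iG^2$. Its fourth moment is therefore at most $(4i(i-1)+12i)G^4\le16i^2G^4$. With $i=e\Xi$, this gives
\begin{equation}\label{eq:noise}
\E\Big\|\sum_{j<e}n_k^j\Big\|^4\le16G^4e^2/\Xi^2 .
\end{equation}

Subtracting the weighted mean over clients is an orthogonal projection for $\|\cdot\|_{\mathrm{av}}$, and it removes any vector common to all clients. Also, $\|\nabla\mathcal L_k(W_k^j)-\nabla f(\bar W^j)\|\le L\|v_k^j\|+2G\omega_k$. Summing the local updates therefore gives
\[
\|v^e\|_{\mathrm{av}}\le\eta\sum_{j<e}\big(L\|v^j\|_{\mathrm{av}}+2G\sqrt{\mathcal H}\big)+\eta\Big\|\sum_{j<e}n^j\Big\|_{\mathrm{av}} .
\]
Let $V=\max_{e<E}(\E\|v^e\|_{\mathrm{av}}^4)^{1/4}$, which is finite. Minkowski's inequality, Jensen's inequality over $k$, and \eqref{eq:noise} yield
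\[
V\le\eta ELV+2\eta G\Big((E-1)\sqrt{\mathcal H}+\sqrt{(E-1)/\Xi}\Big).
\]
Since $\eta EL\le1/2$, it follows that $V^2\le\nu$.

Smoothness gives $\|b^e\|\le L\|v^e\|_{\mathrm{av}}$. So $\E\|b^e\|^2\le L^2\nu$, which is the first entry of the minimum. For the second entry we may assume $T_\ell<\infty$. Since $\sum_kp_kv_k^e=0$, Taylor's formula gives
\[
\Big\|b^e-\sum_kp_k\big(\nabla^2\mathcal L_k-\nabla^2f\big)(\bar W^e)\,v_k^e\Big\|\le\frac{L_3}2\|v^e\|_{\mathrm{av}}^2 .
\]
By \eqref{eq:sim} and Cauchy--Schwarz, the sum has norm at most $2L\sqrt{\mathcal H}\,\|v^e\|_{\mathrm{av}}$. Hence
\[
\E\|b^e\|^2\le8L^2\mathcal H\nu+\tfrac12L_3^2\nu^2\le256\,\eta^2L^2G^2Z^2+512\,\eta^4E^2L_3^2G^4Z^2 .
\]
Comparing the coefficients of $Y^4$, $Y^3$ and $Y^2$ in \eqref{eq:GL} shows that $L_3G\le\beta L^2$. Together with $\eta EL\le1/2$, this bounds the last term by $128\beta^2\eta^2L^2G^2Z^2$. \qed

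\subsection{Theorem~\ref{thm:fed}: FedAvg SSM Convergence Proof}

\textbf{Proof of Theorem~\ref{thm:fed}:} The averaged iterate satisfies
\[
\bar W^{e+1}=\bar W^e-\eta\Big(\nabla f(\bar W^e)+b^e+\sum_kp_kn_k^e\Big).
\]
The last sum has conditional mean zero and conditional variance at most $\varsigma^2=G^2P_2/\Xi$. Smoothness, the identity $-2\langle g,g+b\rangle=\|b\|^2-\|g\|^2-\|g+b\|^2$, and $\eta L\le1$ give
\[
\E f(\bar W^{e+1})\le\E f(\bar W^e)-\frac\eta2\E\|\nabla f(\bar W^e)\|^2+\frac\eta2B+\frac{L\eta^2}2\varsigma^2 .
\]
Let $\Gamma_r$ be the mean of $\E\|\nabla f(\bar W^e)\|^2$ over $e<E$ in round $r$. Summing over all steps and rounds,
\begin{equation}\label{eq:virtual}
\frac1T\sum_r\Gamma_r\le\frac{2F_0}{\eta ET}+B+\eta L\varsigma^2 .
\end{equation}

It remains to pass to the broadcast models. The update above gives
\[
\E\|\bar W^e-W^r\|^2\le3\eta^2\big(E^2\Gamma_r+E^2B+E\varsigma^2\big).
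\]
Average the inequality $\|\nabla f(W^r)\|^2\le2\|\nabla f(\bar W^e)\|^2+2L^2\|\bar W^e-W^r\|^2$ over $e<E$. With $\eta EL\le1/2$, we get
\[
\E\|\nabla f(W^r)\|^2\le\tfrac72\Gamma_r+\tfrac32B+3\eta L\varsigma^2 .
\]
By \eqref{eq:virtual}, the mean over $r$ is at most $7F_0/(\eta ET)+5B+7\eta L\varsigma^2$. This is \eqref{eq:fed}.

For $\gamma\le1$ and fixed envelopes, $\De=\mathcal O(1)$, $Y=\mathcal O(1/\gamma)$, $\lambda=\mathcal O(1/\gamma)$ and $1/R=\mathcal O(\gamma^{-Q})$. Hence $G=\mathcal O(\gamma^{-(Q+1)})$ and $L=\mathcal O(\gamma^{-2(Q+1)})$, which gives \eqref{eq:rate}. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\textbf{Proof of Corollary~\ref{cor:log}:} Changing $a_n$ by a complex $\zeta$ with $|\zeta|\le1$ changes $A_n$ by at most $|A_n||e^\zeta-1|\le2|A_n||\zeta|$. So a perturbation of norm at most the new $R$ still has $\|(U^{(q)},0)\|_*\le\lambda^{1-Q}/16$ in each layer. The rest of both proofs is unchanged, and now $1/R=\mathcal O(\gamma^{1-Q})$. \qed

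\medskip
\textbf{Proof of Corollary~\ref{cor:guard}:} Here $\mathcal S=\{W:A_n\le-\gamma,\ \|W_X\|\le M_X\}$ is convex, and $R<M_X$ for each $X$. For $s\le R$, the definition of $\psi$ and \eqref{eq:GL} give
\[
\psi'(R)=G,\qquad 0\le\psi''(s)\le3G/R\le\tfrac32L,\qquad 0\le\psi'''(s)\le6G/R^2\le L_3 .
\]

\emph{Derivatives of the penalty.} Fix a block $X$ and put $\phi(s)=\psi(s-M_X+R)$, which vanishes for $s\le0$. The block contributes $\tr\phi(\widehat W_X)$ to $\Omega$, where $\widehat W_X=\left(\begin{smallmatrix}0&W_X\\W_X^\top&0\end{smallmatrix}\right)$. Let $M$ be symmetric with eigenvalues $\mu_i$, and write a symmetric direction $U$ in an eigenbasis of $M$. The Daleckii--Krein formulas (see \citep{bhatia}) state that $\nabla\tr\phi(M)=\phi'(M)$ and, for $p=2,3$,
\[
\frac{d^p}{ds^p}\tr\phi(M+sU)\Big|_{s=0}=(p-1)!\sum_{i_1,\dots,i_p}\phi'[\mu_{i_1},\dots,\mu_{i_p}]\,U_{i_1i_2}\cdots U_{i_pi_1}.
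\]
Here brackets denote divided differences. These formulas follow for polynomials by expanding powers, and for $C^3$ functions by approximation.

The right side is at most $\sup|\phi^{(p)}|\,\|U\|_F^p$ in absolute value, with the supremum over the interval spanned by the $\mu_i$. For $p=2$ it is nonnegative, so $\Omega$ is convex. Since $\|\widehat U\|_F=\sqrt2\|U\|_F$, we get $\|\nabla^2\Omega\|\le3L$ and $\|\nabla^3\Omega\|\le3L_3$ on $\mathcal S$.

\emph{Containment.} Let $W\in\mathcal S$. The step $-\eta\nabla\Omega(W)$ keeps the singular vectors of $W_X$ and sends each singular value $\sigma$ to $\sigma-\eta\phi'(\sigma)$. This map fixes $0$ and is nondecreasing on $[0,M_X]$, because $\eta\phi''\le1$. Its values there lie in $[0,M_X-\eta G]$. The stochastic gradient has norm at most $G$, so after the full step $\|W_X\|\le M_X$.

In the same way, the penalty step sends any $A_n\le-\gamma$ to at most $-\gamma-\eta G$, and the full step keeps $A_n\le-\gamma$. Averaging preserves the convex set $\mathcal S$. By induction, Assumption~\ref{as:contain} holds.

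\emph{Rate.} The penalty is deterministic and common to all clients. It changes neither the noise nor the differences in \eqref{eq:sim}, and these are the only uses of the gradient bound in Appendix~\ref{app:fed}. That appendix therefore applies to $\mathcal L_k+\Omega$ with constants $(G,4L,4L_3)$, which satisfy $4L_3G\le\beta(4L)^2$. Finally, $\Omega(W^0)=0$ and $f+\Omega\ge f^*$, so $F_0$ is unchanged. \qed

\medskip
\textbf{Proof of Corollary~\ref{cor:ngram}:} Let $y_t^{[n]}$ be the output of the layer when it is run on the window alone. For one layer the conditions of Definition~\ref{def:S} concern single tokens, so Theorem~\ref{thm:grad} applies to windows.

The difference $y_t-y_t^{[n]}$ comes from the terms $j\le t-n$ of \eqref{eq:unroll}. For these terms, $w_{j,d}$ is at most $e^{-an\delta}=\rho^{n/2}$ times the corresponding weight at position $t-n$. Both sums in Lemma~\ref{lem:weights} thus gain a factor $\rho^{n/2}$. The proof of Lemma~\ref{lem:complex} then bounds the difference by $\rho^{n/2}Y$ on the complex ball of radius $R$. By Cauchy's estimate,
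\[
\|\nabla^p(y_t-y_t^{[n]})\|\le\rho^{n/2}\,p!\,Y/R^p\qquad(p\ge0).
\]
Substitute this into \eqref{eq:chain}, one factor at a time. The gradients of the full and truncated token losses differ by at most
\[
\rho^{n/2}(H_\ell Y^2+L_\ell Y)/R\le\rho^{n/2}RL\le G\varepsilon_n .
\]
Their Hessians differ by at most
\[
\rho^{n/2}(T_\ell Y^3+4H_\ell Y^2+2L_\ell Y)/R^2\le\rho^{n/2}RL_3\le L\varepsilon_n .
\]
The truncated loss is a function of the window, and its first two derivatives are bounded by $G$ and $L$. Hence \eqref{eq:sim} holds with $\omega_k=\TV(\mathcal P_k^{[n]},\bar{\mathcal P}^{[n]})+\varepsilon_n$, and Appendix~\ref{app:fed} applies. \qed

\section{Lower Bound Proofs}\label{app:lower}

In this appendix, the constants in $\gtrsim$, $\asymp$ and $\mathcal O$ depend only on $Q$. We give output sequences the norm $(\frac1S\sum_t\|y_t\|^2)^{1/2}$.

\subsection{Extremal Models Lemma and Proof}

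\begin{lemma}[Extremal models]\label{lem:extremal}
In each family there are an input sequence $x$ and weights $W^0$ with the following properties, when $x$ is the only admissible input. The ball $\|W-W^0\|_F\le R$ lies in $\mathcal S$. The Jacobian $\mathcal J$ of $W\mapsto(y_t(W;x))_{t\le S}$ at $W^0$ has norm $J\ge c_*Y/R$, where $c_*>0$ depends only on $Q$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:extremal}:} Put $I=\lceil1/\gamma\rceil$, and let $e_d$ denote the standard basis vectors.

\emph{Wide family.} Index the channels by $0,\dots,n$, and let $d(t)$ cycle through $1,\dots,n$. Take $S=2n(I+1)$ and
\[
x_t=(e_0+e_{d(t)})/\sqrt2,\qquad W_B=W_C=e_0^\top,\qquad A=-2\gamma .
\]
Row $0$ of $W_\Delta$ is zero, and row $d\ge1$ is $\sqrt2\log n\,(e_d-e_0)^\top$. Then $\|W_\Delta\|=\sqrt{2(n+1)}\log n\le M_\Delta/2$. The time scale is $\log2$ in channels $0$ and $d(t)$. In the other channels it is $\log(1+1/n)\in[\frac1{2n},\frac1n]$. For $d\ge1$,
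\[
\frac{\partial y_{t,d}}{\partial A}=\frac{\log2}{2\sqrt2}\sum_{j\le t:\,d(j)=d}s_{j,d}\,e^{-2\gamma s_{j,d}} .
\]
Number these indices $j$ by $i=0,1,\dots$, starting from the most recent. Then $i\log2\le s_{j,d}\le2(i+1)$. For $t\ge S/2$ the terms $i=0,\dots,I$ are all present, so the derivative is $\gtrsim\gamma^{-2}$ in each of $n$ channels. Hence $J\gtrsim\sqrt n\,\gamma^{-2}$. On the other hand, $\De\le n+1$ gives $Y/R=\mathcal O(\sqrt n\,\gamma^{-2})$.

\emph{Deep family.} Let $d(t)$ cycle through $1,\dots,Q$. Take $x_t=e_{d(t)}$ and $S=2Q(I+1)$. Set $W_\Delta=0$ in every layer, so that every time scale is $\log2$. We describe a state index by the triple consisting of its entry of $A$, its row of $W_B$ and its row of $W_C$. With $n_q=Q-q+1$, layer $q$ has:
\begin{itemize}
\item a fast state $(-1,\ e_i^\top,\ \frac12e_i^\top)$ for each $i<n_q$;
\item if $q=1$, two slow states $(-2\gamma,\ e_Q^\top,\ \pm\mathbf 1^\top)$;
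\item if $q\ge2$, one slow state $(-2\gamma,\ e_{n_q}^\top,\ e_{n_q+1}^\top)$.
\end{itemize}
All remaining states are $(-1,0,0)$. Thus $\|W_B\|,\|W_C\|\le2Q$.

We claim that the input of layer $q$ is $\chi_te_{d(t)}$, where $1\ge\chi_t\gtrsim1$ if $d(t)\le n_q$ and $\chi_t=0$ otherwise. This holds for $q=1$. Suppose it holds for $q$. A state with decay entry $A$ and $W_B$-row $e_i^\top$ is then supported on channel $i$, where it equals
\begin{equation}\label{eq:state}
\log2\sum_{j\le t:\,d(j)=i}2^{A(t-j)}\chi_j^2 .
\end{equation}
The slow states contribute nothing to the output: for $q=1$ they cancel, and for $q\ge2$ the readout $x_{t,n_q+1}$ is zero. If $d(t)<n_q$, one fast state outputs a multiple of $e_{d(t)}$ with coefficient in $[\frac12\chi_t^3\log2,\ \log2]$. Otherwise the output is zero. This proves the claim for $q+1$.

Let a dot denote differentiation in the decay entry of the positive slow state of layer~$1$. By \eqref{eq:state}, $\dot y_t^{(1)}$ is supported on channel $n_1=Q$, and $\dot y^{(1)}_{t,Q}\gtrsim\gamma^{-2}$ for $t\ge S/2$.

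Now let $q\ge2$, and suppose that $\dot x^{(q)}=\dot y^{(q-1)}$ vanishes in the channels $d\le n_q$ at all times. Then $\dot\Delta_t=0$ and $W_B\dot x_t^{(q)}=0$, so $\dot h_t$ vanishes in these channels. Only the slow state has a readout that changes. Therefore
\[
\dot y_{t,d}^{(q)}=0\quad(d<n_q),\qquad \dot y^{(q)}_{t,n_q}=\dot y^{(q-1)}_{t,n_q+1}\,h^{\mathrm{slow}}_{t,n_q}.
\]
The first identity carries the hypothesis to layer $q+1$. By \eqref{eq:state}, $h^{\mathrm{slow}}_{t,n_q}\gtrsim1/\gamma$ for $t\ge S/2$. Induction gives $\dot y^{(Q)}_{t,1}\gtrsim\gamma^{-(Q+1)}$ for these $t$. Hence $J\gtrsim\gamma^{-(Q+1)}\asymp Y/R$.

\emph{The ball lies in $\mathcal S$.} In both families $W^0$ has $A_n\le-2\gamma$, $\|W_X\|\le M_X/2$, and layer inputs of norm at most $1$. Also $R\le\min\{\gamma,M_X/2\}$. By \eqref{eq:depth} and Lemma~\ref{lem:complex}, a perturbation of norm at most $R$ moves the layer inputs by at most $1/8$ and multiplies the time scales by factors in $[\frac34,\frac54]$. Every condition of Definition~\ref{def:S} is preserved. \qed

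\subsection{Theorem~\ref{thm:lower}: Matching Lower Bounds Proof}

\textbf{Proof of Theorem~\ref{thm:lower}:} Take $x$, $W^0$, $\mathcal J$ and $J$ from Lemma~\ref{lem:extremal}, and let $v$ be a unit top right singular vector of $\mathcal J$. The operator $\Pi=\mathcal J^*\mathcal J/J^2$ satisfies $0\preceq\Pi\preceq\mathrm{Id}$ and $\Pi v=v$. Samples are indexed by $(b,s)\in[0,1]\times[-1,1]$. All of them have input $x$, and their targets and losses are
\[
y_t^*=(b,z_t),\qquad z_t=y_t(W^0;x)+s\,(\mathcal Jv)_t/J,\qquad \ell(y,y_t^*)=\tfrac b2\|y-z_t\|^2 .
\]
We take $f^*=0$. The loss of a sample at $W^0$ is $bs^2/2$, so $F_0\le1/2$.

Write $W=W^0+w/J$ and let $\mathcal K=\{\|w\|\le4\}$. Since $Y\to\infty$ as $\gamma\to0$, we may assume $c_*Y\ge4$, and then $\mathcal K\subseteq\mathcal S$. Put $\Psi_t(w)=y_t(W;x)-y_t(W^0;x)$. On $\mathcal K$, \eqref{eq:allorders} gives
\begin{equation}\label{eq:lin}
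\|\nabla\Psi_t\|\le\frac{Y}{RJ}\le\frac1{c_*},\qquad \|\nabla^2\Psi_t\|\le\frac{2Y}{(RJ)^2}\le\frac{2}{c_*^2Y}.
\end{equation}
So $\|y_t-z_t\|\le5/c_*$ on $\mathcal K$, and Assumption~\ref{as:loss} holds with $(L_\ell,H_\ell,T_\ell)=(5/c_*,1,0)$. Since $c_*Y/R\le J\le Y/R$, we have $G\asymp J$, $L\asymp J^2$ and $L\ge J^2$.

\emph{Part (a).} At $W^0$, the sample $(1,1)$ has gradient $-Jv$. The sample $(1,0)$ has Hessian $\mathcal J^*\mathcal J$, whose norm is $J^2$.

\emph{Reduction to a scalar problem.} In the coordinate $w$, FedAvg has step size $\alpha=\eta J^2$. Thus $\alpha E\asymp\vartheta$ and $\alpha E\le1/2$. We choose $c$ so small that $T\ge1/(c\vartheta)$ implies $\alpha ET\ge4$.

By \eqref{eq:lin}, the $w$-gradient of a sample on $\mathcal K$ is $b(\Pi w-sv)+\mathcal O(1/Y)$. Without the error term, the iterates would be $uv$, where $u$ follows FedAvg from $0$ on the scalar losses $\frac b2(u-s)^2$. Each scalar update is a convex combination of points of $[-1,1]$, so $|u|\le1$.

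Run both processes on the same samples. The linear updates and the averaging are nonexpansive. By induction, the two processes therefore differ by $\mathcal O(\alpha ET/Y)=\mathcal O(T/Y)$ as long as the true iterates are in $\mathcal K$. For small $\gamma$ this is at most $1/4$, so all iterates satisfy $\|w\|\le5/4$, and Assumption~\ref{as:contain} holds. Moreover, the $w$-ball of radius $5/2$ around each broadcast model contains that round's iterates and lies in $\mathcal K$, as \citep{source} requires.

Let $u_r$ be the scalar broadcast iterate, and let $g_r$ be the derivative of the scalar global objective at $u_r$. We have shown that
\begin{equation}\label{eq:transfer}
\|\nabla f(W^r)\|_F\ge J\big(|g_r|-\mathcal O(T/Y)\big).
\end{equation}
We now bound $\E g_r^2$ from below for $r\ge T/2$. These rounds make up at least a third of all rounds, and they satisfy $\alpha Er\ge2$.

\emph{Initialization term.} Let every sample be $(b,1)$ with $b=1/(2\alpha ET)$. Then $F_0=b/2$ and $|g_r|=b(1-\alpha b)^{Er}\ge b/2$. Hence $g_r^2\ge F_0/(4\alpha ET)$.

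\emph{Noise term.} Let every client draw $(1,1)$ and $(1,-1)$ with equal probability. The averaged iterate follows $u\mapsto(1-\alpha)u+\alpha\bar s$, where $\bar s$ is a mean of $K\Xi$ independent signs. Hence
\[
\E g_r^2=\E u_r^2=\frac{\alpha}{K\Xi}\cdot\frac{1-(1-\alpha)^{2Er}}{2-\alpha}\ge\frac{\alpha}{4K\Xi}.
\]

\emph{Heterogeneity term.} Put $\omega=\sqrt{\mathcal H}$ and split the clients into two equal groups, labeled $\pm$. Group $\pm$ draws $(1,\frac12)$ with probability $\frac12\pm\omega$, and $(\frac12,-1)$ otherwise. Then $\HTV=\mathcal H$. In group $\pm$, the mean of $b$ is $b_\pm=\frac34\pm\frac\omega2\in[\frac12,1]$ and the mean of $bs$ is $\pm\omega$. So $g_r=\frac34u_r$. Fresh samples are independent of the current iterate, and therefore $\E u_{r+1}=\pi\,\E u_r-\kappa$, where
\[
\pi=\tfrac12\big[(1-\alpha b_+)^E+(1-\alpha b_-)^E\big]\in[1-\alpha E,\ e^{-\alpha E/2}],
\]
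\[
\kappa=\frac{\alpha\omega}2\sum_{e<E}\big[(1-\alpha b_-)^e-(1-\alpha b_+)^e\big]\ge\frac{\alpha^2\omega^2E(E-1)}8 .
\]
The last inequality uses the mean value theorem and $(1-\alpha)^E\ge1/2$. It follows that
\[
|\E u_r|=\kappa\,\frac{1-\pi^r}{1-\pi}\ge\frac{\alpha(E-1)\mathcal H}{16},\qquad\text{and so}\qquad \E g_r^2\gtrsim\alpha^2(E-1)^2\mathcal H^2 .
\]
For $E=1$ the claimed lower bound is zero, and there is nothing to prove.

In all other cases, the scalar lower bound stays above a positive number as $\gamma\to0$, because $\alpha\asymp\vartheta/E$. The error in \eqref{eq:transfer} tends to zero. For small $\gamma$, the left side of \eqref{eq:fed} is therefore $\gtrsim J^2$ times the scalar bound. Substituting $\alpha=\eta J^2$, $G\asymp J$, $L\asymp J^2$ and $P_2=1/K$ gives the three quantities in (b). \qed

\end{document}
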